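\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\seeproof}[1]{\par\noindent The proof is in Appendix~\ref{#1}.\par}

\title{An Exact Information Threshold for Backtesting Expected Shortfall without Value-at-Risk Forecasts}
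\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential backtest of Expected Shortfall (ES) that receives no
Value-at-Risk (VaR) forecast can use a model for the missing VaR instead.
We determine what this substitution costs. To a stationary ergodic process
of losses and ES reports we attach a number \(J\), the least private
information per day that would make the reports true. To a VaR model we
attach its entropy rate. We prove that under-reporting can be detected with
probability one under every VaR model of entropy rate at most \(h\) if and
only if \(J>h\). If \(J\le h\), some such model leaves every test with power
arbitrarily close to its level. The best growth rate of evidence that can be
guaranteed is a rate--distortion function of \(h\), and one e-process attains
it without knowing \(h\) or the law of the data. For every shift-invariant
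model with finitely many VaR levels, the entropy is exactly the largest \(J\)
that can be hidden. Finally, if the ratio of VaR to reported ES is assumed
only to be constant on blocks of \(k\) days, the largest undetectable
shortfall in a scale model has order exactly \(k^{-2}\).
\end{abstract}

\section{Introduction}

Banks that use internal models for market risk report Expected Shortfall
(ES). A supervisor who compares these reports with daily losses would like to
intervene once the evidence of under-reporting is strong enough. E-processes
allow this, because their error guarantees hold whenever monitoring stops.

The obstacle is Value-at-Risk (VaR). ES can be elicited together with VaR but
not alone \citep{gneiting,fz}, and the e-backtest of \citet{wwz} needs a
correct VaR forecast every day. \citet{wy} replace that forecast by a model.
They assume that the conditional VaR follows an AR-GARCH recursion and take
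the infimum of the betting capital over its unknown parameters. They prove
validity, bound the growth of their statistic from above, and obtain power
one when the AR-GARCH parameters are known. They also observe that validity
holds for any family of candidate VaR paths, and leave other families for
future work.

Since validity is automatic, the real question concerns power. A larger VaR
model is more credible, but it can explain away more tail losses. How large
can the model be before a given amount of under-reporting becomes invisible
to every test?

We answer this question exactly. A forecaster who holds a private signal
about tomorrow's loss can truthfully report a lower ES than one who does not.
Let \(J\) be the least mutual information per day between signal and loss
that would justify the observed reports. A VaR model with about \(e^{hT}\)
distinguishable paths over \(T\) days can store \(h\) nats per day in its
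unknown parameter, and the parameter can then play the part of the signal.
Our main result, Theorem~\ref{thm:main}, shows that this is the only
obstruction:
\begin{quote}
Under-reporting can be detected with probability one under every VaR model
of entropy rate at most \(h\) if and only if \(J>h\).
\end{quote}
The theorem covers all stationary ergodic data with finite conditional ES.
It also gives the optimal guaranteed growth rate of an e-process for every
\(h\). A mixture of truncated statistics of the Wang--Yu form attains this
rate, once the stake is allowed to depend on the candidate VaR.

Three further results complete the picture. Theorem~\ref{thm:variational}
shows that the threshold is sharp for each individual shift-invariant model
with finitely many levels. Proposition~\ref{prop:size} shows that \(J\) is of
the order of the shortfall for small shortfalls and log-concave losses.
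Theorem~\ref{thm:blocks} treats a model with no parametric structure, in
which the ratio of VaR to reported ES may be reset every \(k\) days. There
the largest undetectable shortfall has order \(k^{-2}\).

Earlier ES-only backtests, such as those of \citet{bd}, use a fixed sample
and a regression model for the quantile. \citet{as} showed that an error in
VaR biases an ES backtest in a known direction. The infimum over a nuisance
parameter appears in \citet{clz}, and separate bets against separate members
of a null appear in \citet{rrlk}. For iid data, \citet{akj} studied the
relative entropy to an ES constraint, and \citet{rr} and \citet{ds}
characterize the optimal growth rate against an arbitrary iid null. Those
results do not cover a nuisance that is an entire path. Closest to our use of
entropy, \citet{mn} show that families of dynamical models with zero entropy
cannot fit iid noise. Our results identify what positive entropy does to the
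best possible test. Table~\ref{tab:lit} summarizes the comparison.

\begin{table}[htbp]
\centering
\caption{Power results for e-processes related to ES backtesting.}
\label{tab:lit}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\linewidth}
>{\raggedright\arraybackslash}p{0.21\linewidth}
>{\raggedright\arraybackslash}p{0.17\linewidth}
>{\raggedright\arraybackslash}p{0.35\linewidth}@{}}
\toprule
Source & Null & Alternative & Result\\
\midrule
\citet{wy} & ES, with AR-GARCH VaR & iid innovations &
Growth bound for one statistic; power one at known parameters\\
\citet{rr} & Any iid family & iid &
Optimal rate, as a limit over sample sizes\\
This paper & ES, with any VaR model of entropy rate at most \(h\) &
Stationary ergodic & Optimal guaranteed rate and exact detection threshold\\
\bottomrule
\end{tabular}
\end{table}

The proofs adapt several classical tools. The lower bound on growth uses the
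duality of rate--distortion theory \citep{shannon} and the one-step duality
of \citet{ht}. The converse is a soft-covering argument
\citep{wyner,hv,cuff}. We run it on a tree, as in \citet{kp}, so that it
applies to dependent data over an infinite horizon. Covers by predictable
paths come from online learning \citep{rst}, and the construction behind
Theorem~\ref{thm:blocks}(ii) is a splitting of posteriors in the sense of
\citet{am}.

Section~\ref{sec:process} defines the null and the e-process.
Section~\ref{sec:threshold} states the threshold, and Section~\ref{sec:size}
estimates its size. Section~\ref{sec:blocks} treats piecewise constant VaR,
and Section~\ref{sec:conclusion} concludes. All proofs are in
Appendix~\ref{app:proofs}.

\section{An ES-only e-process for a general VaR model}
\label{sec:process}

\subsection{VaR models and the null hypothesis}

Fix \(p\in(0,1)\) and write \(q=1-p\). For a distribution \(F\) on \(\R\),
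let \(\VaR_p(F)=\inf\{x:F(x)\ge p\}\). By \citet{ru},
\begin{equation}
\label{eq:ru}
\ES_p(F)=\min_{z\in\R}\int S_z\,\dd F,
\qquad S_z(x)=z+\frac{(x-z)_+}{q},
\end{equation}
and \(z=\VaR_p(F)\) attains the minimum. Logarithms are natural, and \(\KL\)
denotes relative entropy.

Days are indexed by the integers, and monitoring starts on day \(1\). Before
the loss \(L_t\) is observed, the tester receives a vector \(X_t\) of side
information, one coordinate of which is the ES report \(r_t\). Write
\[
W_t=(X_t,L_{t-1},X_{t-1},L_{t-2},\ldots)\in\R^{\N},
\qquad \F_{t-1}=\sigma(W_t),\qquad Y_t=L_t-r_t.
\]
The report is adequate when \(\ES_p(Y_t\mid\F_{t-1})\le0\). We also measure
VaR relative to the report.

\begin{definition}
A \emph{VaR model} \(\Q\) is a family of predictable paths
\((z_t(\eta))_{t\ge1}\) with values in \((-\infty,0]\). The index \(\eta\)
ranges over a separable metric space, and each \(z_t(\eta)\) is continuous in
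\(\eta\). A law belongs to the null \(H_0(\Q)\) if, for some fixed \(\eta\),
almost surely
\[
\VaR_p(L_t\mid\F_{t-1})=r_t+z_t(\eta)
\quad\text{and}\quad
\ES_p(L_t\mid\F_{t-1})\le r_t,\qquad t\ge1.
\]
\end{definition}

Candidate VaR paths \(v_t(\eta)\) on the loss scale are covered by taking
\(z_t(\eta)=\min\{v_t(\eta)-r_t,0\}\). With AR-GARCH candidates, the
resulting null contains that of \citet{wy}. A \emph{test of level}
\(\alpha\) is a rejection event with probability at most \(\alpha\) under
every law in \(H_0(\Q)\). The event may depend on the whole infinite sample,
so sequential tests are included. We call a law \emph{undetectable} if, for
every \(\alpha\), every test of level \(\alpha\) has power at most \(\alpha\)
against it.

\subsection{The e-process}

For \(B\in\N\), \(y\in\R\) and \(z\in(-\infty,0]\), put
\[
e_B(y,z)=\min\left\{B,\ \frac{(y-z)_+}{q\max\{|z|,1/B\}}\right\},
\qquad e_B(y,-\infty)=\min\{B,1/q\}.
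\]
This is a truncation of the ES e-statistic of \citet{wwz}. It is continuous
on \(\R\times[-\infty,0]\), and it increases with \(B\) to a limit
\(e_\infty\). By \eqref{eq:ru}, for any distribution \(Q\) on \(\R\),
\begin{equation}
\label{eq:estat}
\ES_p(Q)\le0
\iff
\int e_\infty(y,z)\,Q(\dd y)\le1\ \text{ for some finite }z\le0,
\end{equation}
and in that case one may take \(z=\VaR_p(Q)\).

A \emph{stake function} is a continuous map
\(\lambda:[-\infty,\infty]^{\N}\times[-\infty,0]\to[0,1)\). Fix a sequence
\(\lambda_1,\lambda_2,\ldots\) that is dense among stake functions in the
supremum norm. Each \(\lambda_j\) can be chosen to use only finitely many
past observations. Define
\begin{equation}
\label{eq:M}
M_t=\sum_{B,j\ge1}2^{-B-j}\,\inf_\eta\prod_{s=1}^t
\Bigl[1+\lambda_j\bigl(W_s,z_s(\eta)\bigr)
\bigl\{e_B\bigl(Y_s,z_s(\eta)\bigr)-1\bigr\}\Bigr].
\end{equation}
The main difference from \citet{wy} is that their candidates share one stake,
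whereas here the stake depends on the candidate's current VaR.

\begin{proposition}
\label{prop:valid}
For every VaR model, \((M_t)\) is an e-process for \(H_0(\Q)\): under each
null law, \(\E M_\tau\le1\) for all finite stopping times \(\tau\). Rejecting
when \(M_t\) first reaches \(1/\alpha\) is a test of level \(\alpha\).
\end{proposition}
\seeproof{app:dual}

\section{The information threshold}
\label{sec:threshold}

In this section \(P\) is a law under which \((X_t,L_t)\) is stationary and
ergodic. We write \((W,Y)=(W_1,Y_1)\) and assume only that
\(\ES_p(Y\mid W)<\infty\) almost surely. The conditional VaR under \(P\) need
not belong to the model.

\subsection{The entropy rate of a VaR model}

\begin{definition}
\label{def:entropy}
A model has \emph{entropy rate at most} \(h\) under \(P\) if, for each
\(\delta>0\), there are nonrandom finite sets \(\mathcal N_T\) of predictable
\([-\infty,0]\)-valued paths such that, \(P\)-almost surely, for all large
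\(T\),
\[
|\mathcal N_T|\le e^{(h+\delta)T}
\quad\text{and}\quad
\sup_\eta\min_{c\in\mathcal N_T}\frac1T\sum_{t=1}^T
\bigl|e^{z_t(\eta)}-e^{c_t}\bigr|\le\delta .
\]
\end{definition}

The exponentials serve only to give \([-\infty,0]\) a metric.

\begin{example}[Regimes]
Suppose that the paths take \(m\) given values and switch at most
\(\kappa T\) times by day \(T\), where \(0<\kappa\le1/2\). Counting the paths
gives entropy rate at most
\(-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)+\kappa\log m\).
\end{example}

\begin{example}[Filters]
\label{ex:filter}
Let \(\eta\) range over a bounded subset of \(\R^d\), and let
\(e^{z_t(\eta)}\) be \(C_t\)-Lipschitz in \(\eta\). We say that the model has
\emph{sensitivity exponent at most} \(\Lambda\ge0\) if
\(\limsup_t t^{-1}\log C_t\le\Lambda\) almost surely. Nets of mesh
\(e^{-(\Lambda+\delta)T}\) then give entropy rate at most \(d\Lambda\).
Exponential sensitivity to the initial value occurs in non-invertible
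volatility filters, such as EGARCH in part of its parameter space
\citep{sorokin}.
\end{example}

\begin{example}[AR-GARCH]
\label{ex:garch}
The candidates of \citet{wy} are \(\mu_t(\theta)+\sigma_t(\theta)u\), where
\(u\in\R\) and \(\theta\) lies in a compact convex subset of \(\R^4\) on
which the persistence is bounded away from one and the intercept away from
zero. Suppose that \(\E\log(1+|L_1|+|r_1|)<\infty\), so that
\(\max_{t\le T}(1+|L_t|+|r_t|)=e^{o(T)}\) almost surely. For
\(|u|\le e^{\delta T}\) and large \(T\), the candidates up to day \(T\) are
\(e^{2\delta T}\)-Lipschitz in \((\theta,u)\). A net of mesh
\(e^{-3\delta T}\) has \(O(e^{16\delta T})\) points. For larger \(|u|\), the
path \(z_t\) is uniformly close to the constant \(0\) or \(-\infty\). Since
\(\delta\) is arbitrary, the entropy rate is zero.
\end{example}

\subsection{The information cost of under-reporting}

A \emph{signal} is a random element \(U\) of a standard Borel space, jointly
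distributed with \((W,Y)\). Let \(F_W\) and \(G_{W,U}\) be the conditional
laws of \(Y\) given \(W\) and given \((W,U)\). The conditional mutual
information is \(I(U;Y\mid W)=\E\KL(G_{W,U}\|F_W)\).

\begin{definition}
The \emph{information cost} of \(P\) is
\[
J(P)=\inf\bigl\{I(U;Y\mid W):\ \ES_p(Y\mid W,U)\le0
\text{ almost surely}\bigr\},
\]
with \(\inf\varnothing=\infty\). For \(h\ge0\), let
\begin{equation}
\label{eq:Gamma}
\Gamma_h(P)=\inf\ \E\KL(G_{W,U}\|Q_{W,U}),
\end{equation}
where the infimum is over signals with \(I(U;Y\mid W)\le h\) and probability
kernels \(Q\) with \(\ES_p(Q_{w,u})\le0\) for all \((w,u)\).
\end{definition}

Thus \(J\) is the least information that would justify the reports, and
\(\Gamma_h\) is the discrepancy that remains after the best use of \(h\)
nats. Both are defined by the law of a single day given its past. Neither
refers to a VaR model.

\subsection{The main result}

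\begin{theorem}
\label{thm:main}
Let \(0\le h<\infty\).
\begin{enumerate}[label=(\roman*)]
\item For every VaR model of entropy rate at most \(h\), the e-process
\eqref{eq:M} satisfies
\[
\liminf_{T\to\infty}\frac1T\log M_T\ge\Gamma_h(P)
\qquad P\text{-almost surely}.
\]
\item For every \(\eps>0\) there is a VaR model \(\Q\) of entropy rate at
most \(h\) such that every e-process \(M'\) for \(H_0(\Q)\) satisfies
\[
P\left(\limsup_{T\to\infty}\frac1T\log M'_T\le\Gamma_h(P)+\eps\right)
\ge1-\eps .
\]
\item We have \(\Gamma_h(P)>0\) if and only if \(J(P)>h\). If \(J(P)\le h\),
the model in (ii) can be chosen so that every test of any level \(\alpha\)
has power at most \(\alpha+\eps\) against \(P\).
\end{enumerate}
\end{theorem}
\seeproof{app:main}

The process in (i) depends on neither \(P\) nor \(h\). The competitors in
(ii) and (iii) may know \(P\), and may use any feature of the data, including
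the frequency of VaR exceedances. The boundary case \(J(P)=h\) is included.

\begin{corollary}
\label{cor:main}
\begin{enumerate}[label=(\roman*)]
\item If the entropy rate is zero and \(P(\ES_p(Y\mid W)>0)>0\), then \(M_T\)
grows exponentially almost surely.
\item Theorem~\ref{thm:main} remains true if the models are restricted to
those with a single parameter \(\eta\in[0,1]\) and sensitivity exponent at
most \(h\).
\end{enumerate}
\end{corollary}
\seeproof{app:main}

By Example~\ref{ex:garch}, part (i) gives power one for the AR-GARCH null
with all parameters unknown. Part (ii) shows that having few parameters is
not enough for this. One real parameter can hide under-reporting for ever if
the VaR path depends on it sensitively enough.

\begin{remark}[The risk measure that is enforced]
Let the losses be iid with law \(F\), let the report be a constant \(r\), and
write \(J(F,r)\) for the information cost. Define
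\[
\rho_h(F)=\inf\{r:J(F,r)\le h\}.
\]
A report below \(\rho_h(F)\) is detected under every model of entropy rate at
most \(h\). A report above it is hidden by some such model. The functional
\(\rho_h\) is translation equivariant, positively homogeneous and
nonincreasing in \(h\), with \(\rho_0=\ES_p\). Also \(\rho_h\ge\VaR_p\),
because the bound \(P(L_1>r\mid W,U)\le q\) survives averaging over the
signal. Over models of a given entropy rate, an ES-only backtest therefore
enforces a specific risk measure between VaR and ES.
\end{remark}

\subsection{Sharpness for a given model}

Theorem~\ref{thm:main} fixes the data law and finds the worst model. We now
fix the model and find the worst data law. Let \(A\subset(-\infty,0)\) be
finite, and let \(\Q\subseteq A^{\N}\) be nonempty, closed and mapped into
itself by the shift. Regime models with restricted transitions or minimum
durations are of this form. If \(N_T\) is the number of distinct initial
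segments of length \(T\), the topological entropy is
\(h_{\rm top}(\Q)=\lim_T T^{-1}\log N_T\).

\begin{theorem}
\label{thm:variational}
For every such model,
\[
h_{\rm top}(\Q)=\max\{J(P):P\text{ is undetectable under }H_0(\Q)\},
\]
where \(P\) ranges over stationary ergodic laws with finite conditional ES.
\end{theorem}
\seeproof{app:variational}

In particular, such a model permits the detection of all stationary ergodic
under-reporting if and only if its entropy is zero.

\section{The size of the threshold}
\label{sec:size}

We next relate \(J\) to the amount of under-reporting. The main example is
the location--scale design used in the simulations of \citet{wy}:
\begin{equation}
\label{eq:locscale}
L_t=\mu_t+\sigma_t\xi_t,\qquad
r_t=\mu_t+\sigma_t\{\ES_p(F)-\eps\}.
\end{equation}
Here \(\mu_t\) and \(\sigma_t>0\) are predictable, \(\xi_t\sim F\) is
independent of \(\F_{t-1}\), and \(\eps>0\) is the shortfall. Write
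\(z_0=\VaR_p(F)\).

\begin{proposition}
\label{prop:size}
Let \(P\) be as in Section~\ref{sec:threshold}. If \(F_W\) has a log-concave
density \(f_W\) almost surely, then
\[
J(P)\ge\frac1p\,\E\Bigl[f_W\bigl(\VaR_p(F_W)\bigr)\,
\bigl(\ES_p(F_W)\bigr)_+\Bigr].
\]
If \eqref{eq:locscale} holds and \(F\) has a log-concave density \(f\), then
\(J(P)\ge f(z_0)\eps/p\) for all \(\eps\), and \(J(P)\le C_{F,p}\,\eps\) for
all sufficiently small \(\eps\).
\end{proposition}
\seeproof{app:size}

For Normal innovations and \(p=0.975\), a \(10\%\) shortfall has
\(\eps\approx0.234\), and the lower bound is \(0.014\) nats per day. Any VaR
model that needs fewer than five new bits per 250 trading days therefore
detects this shortfall with probability one.

\section{Piecewise constant VaR}
\label{sec:blocks}

Against a given law, a particular model can do much better than the worst
model of its entropy. We show this for a model that needs no volatility
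equation. Reports in this section are positive. Divide the monitoring period
into consecutive blocks of \(k\) days, and let \(\mathcal B_k\) be the model
\[
\VaR_p(L_t\mid\F_{t-1})=\eta_{\lceil t/k\rceil}\,r_t,
\qquad \eta\in[0,1]^{\N}.
\]
Each block brings a new real parameter, so counting paths gives no finite
entropy bound.

Consider \eqref{eq:locscale} with \(\mu_t=0\) and \(\eps<\ES_p(F)\).
Stationarity is not needed. Assume that \(z_0>0\), and that \(F\) has a
finite mean and a bounded density \(f\) that is continuous and positive at
\(z_0\). Define
\[
b_k=\frac1k\int_{z_0}^\infty\left(\frac{1-F(x)}q\right)^k\dd x
+\frac p{qk}\int_{-\infty}^{z_0}\left(\frac{F(x)}p\right)^k\dd x .
\]

\begin{theorem}
\label{thm:blocks}
Let \(k\ge1\) and \(\alpha\in(0,1)\).
\begin{enumerate}[label=(\roman*)]
\item There is a sequential test of \(H_0(\mathcal B_k)\) of level
\(\alpha\), not depending on \(F\) or \(\eps\), that has power one whenever
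\(\eps>b_k\). Moreover,
\[
\lim_{k\to\infty}k^2b_k=\frac{p^2+q^2}{qf(z_0)},
\]
and \(k^2b_k\) never exceeds this limit if \(f\) is log-concave.
\item There is \(c>0\), depending only on \(F\) and \(p\), such that the law
of the data is undetectable under \(H_0(\mathcal B_k)\) whenever
\(\eps\le c/k^2\).
\end{enumerate}
\end{theorem}
\seeproof{app:blocks}

The empirical ES of \(k\) observations typically has a bias of order \(1/k\).
The test improves on this order by using the fact that the unknown level is a
true conditional quantile on every day of the block. For Normal innovations
and \(p=0.975\) we get \(b_k\le652/k^2\). A \(10\%\) shortfall is thus
eventually detected if \(k\ge53\), for instance if the ratio of VaR to
reported ES is constant within each quarter.

\section{Conclusion}
\label{sec:conclusion}

Replacing a VaR forecast by a VaR model has a cost that can be measured in
nats. The model supplies information at its entropy rate, and under-reporting
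consumes it at the rate \(J\). Detection is guaranteed exactly when \(J\) is
the larger of the two, and \(\Gamma_h\) is then the best guaranteed growth
rate of evidence.

The power results concern an unlimited monitoring period. The mixture
\eqref{eq:M} is not tuned for short samples, and the test in
Theorem~\ref{thm:blocks} relies on rare events and can be very slow. Optimal
detection times, and the exact constant in Theorem~\ref{thm:blocks}, remain
open.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Validity and duality}
\label{app:dual}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Each product in \eqref{eq:M} is continuous in \(\eta\). Its infimum can
therefore be taken over a countable dense set, and is \(\F_t\)-measurable.
Under a null law with true candidate \(\eta_0\), each product at \(\eta_0\)
is a nonnegative supermartingale by \eqref{eq:estat}. The weighted sum of
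these products starts at one and dominates \(M_t\). Optional stopping and
Ville's inequality give the two claims.
\end{proof}

Let \(\mathcal C\) be the set of laws \(\pi\) of triples \((W,Y,Z)\) with
\(Z\in[-\infty,0]\) and with \((W,Y)\) distributed as under \(P\). This set
is convex and weakly compact. Let \(f(w,y,z)\) be bounded, Borel and
continuous in \(z\). Then
\begin{equation}
\label{eq:cara}
\pi\mapsto\int f\,\dd\pi\ \text{ is continuous on }\mathcal C,
\qquad
\min_{\pi\in\mathcal C}\int f\,\dd\pi=\E\min_z f(W,Y,z).
\end{equation}
The first claim holds because bounded continuous functions approximate \(f\)
in the norm \(\E\max_z|\cdot|\). For the second, choose a near-minimizing
\(Z\) from a countable dense set.

For a stake function \(\lambda\), put
\(g_{B,\lambda}(w,y,z)=\log[1+\lambda(w,z)\{e_B(y,z)-1\}]\), which is bounded
and continuous. Define
\[
D(\pi)=\sup_{B,\lambda}\int g_{B,\lambda}\,\dd\pi\ge0,
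\qquad I(\pi)=I(Z;Y\mid W).
\]
The variational formula for relative entropy gives
\begin{equation}
\label{eq:dv}
I(\pi)=\sup_{\kappa}\int\Bigl\{\kappa(w,y,z)+1
-\int e^{\kappa(w,y',z)}F_w(\dd y')\Bigr\}\,\dd\pi ,
\end{equation}
where \(\kappa\) ranges over bounded continuous functions. By
\eqref{eq:cara}, both \(D\) and \(I\) are lower semicontinuous on
\(\mathcal C\).

\begin{lemma}
\label{lem:onestep}
Let \(\pi\in\mathcal C\) have \(D(\pi)<\infty\), and let \(G_{w,z}\) be the
conditional law of \(Y\). For each \(\eps>0\) there is a kernel \(Q\) with
\(\ES_p(Q_{w,z})\le0\) and \(\E\KL(G_{W,Z}\|Q_{W,Z})\le D(\pi)+\eps\). If
\(D(\pi)=0\), then \(\ES_p(G_{W,Z})\le0\) almost surely.
\end{lemma}

\begin{proof}
Fix \(\delta\in(0,1)\). By bounded convergence, the inequality
\(\int g_{B,\lambda}\,\dd\pi\le D(\pi)\) extends to Borel functions
\(\lambda(w,z)\) with values in \([0,1-\delta]\). By monotone convergence it
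extends to \(B=\infty\). In particular, \(Y\le0\) almost surely on
\(\{Z=0\}\). Write \(G=G_{w,z}\) and \(e=e_\infty(\cdot,z)\). Since the
conditional ES is finite, both \(y_+\) and \(e\) are \(G\)-integrable for
almost all \((w,z)\). For the remaining \((w,z)\), let \(Q\) be the point
mass at zero.

Let \(\lambda^*(w,z)\) be the smallest maximizer of the concave function
\(u\mapsto\int\log(1-u+ue)\,\dd G\) on \([0,1-\delta]\). It is measurable.
Put \(m=1-\lambda^*+\lambda^*e\). We claim that
\begin{equation}
\label{eq:foc}
\int\frac1m\,\dd G\le1,\qquad \int\frac em\,\dd G\le\frac1{1-\delta}.
\end{equation}
The two integrals have weighted average one, with weights \(1-\lambda^*\) and
\(\lambda^*\). The second minus the first is the derivative of the objective
at \(\lambda^*\). This derivative is nonpositive if \(\lambda^*=0\), zero in
the interior, and nonnegative if \(\lambda^*=1-\delta\). Each case gives
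\eqref{eq:foc}.

Let \(Q\) be the measure \((1-\delta)m^{-1}G\), completed to a probability
measure by one atom. If \(z\) is finite, place the atom at \(z\), where \(e\)
vanishes. Then \(\ES_p(Q)\le0\) by \eqref{eq:foc} and \eqref{eq:estat}. If
\(z=-\infty\), then \(\lambda^*=1-\delta\), and \(a=(1-\delta)/m\) is a
constant smaller than \(q\). Place the atom at \(-n\), where \(n\) is the
least positive integer with \(a(n+\int y_+\,\dd G)\le qn\). Then
\(\int S_{-n}\,\dd Q\le0\), so again \(\ES_p(Q)\le0\). In both cases
\[
\KL(G\|Q)\le\int\log m\,\dd G-\log(1-\delta).
\]
Taking expectations and choosing \(\delta\) small proves the first claim.

If \(\int e\,\dd G>1\) with positive probability, there are \(B\) and a Borel
set \(A\) of pairs \((w,z)\) with \(\int_A(e_B-1)\,\dd\pi>0\). A small
multiple of \(\1_A\), used as the stake, then shows that \(D(\pi)>0\). Hence
\(D(\pi)=0\) implies \(\int e\,\dd G\le1\) almost surely. This excludes
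\(Z=-\infty\), and \eqref{eq:estat} gives the second claim.
\end{proof}

\begin{lemma}
\label{lem:dual}
Let \(0\le h<\infty\).
\begin{enumerate}[label=(\alph*)]
\item \(\Gamma_h(P)=\min\{D(\pi):\pi\in\mathcal C,\ I(\pi)\le h\}\le\log(1/q)\).
\item \(\Gamma_h(P)=0\) if and only if \(J(P)\le h\). In that case some
signal has \(I(U;Y\mid W)\le h\) and \(\ES_p(Y\mid W,U)\le0\) almost surely.
\item For each \(\gamma<\Gamma_h(P)\) there are \(B,j\in\N\), \(\beta>0\) and
a bounded Borel function \(\chi(w,y,z)\), continuous in \(z\), such that
\[
\int e^{\chi(w,y,z)}F_w(\dd y)=1\ \text{ for all }(w,z),\qquad
\E\min_z\,(g_{B,\lambda_j}+\beta\chi)(W,Y,z)>\gamma+\beta h.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The minimum exists by compactness and lower semicontinuity. It is at most
\(\log(1/q)\), as the choice \(Z\equiv-\infty\) shows. By
Lemma~\ref{lem:onestep} with \(U=Z\), it is at least \(\Gamma_h(P)\).
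Conversely, given a signal \(U\) and a kernel \(Q\) with
\(\ES_p(Q_{w,u})\le0\), let \(\pi\) be the law obtained from
\(Z=\VaR_p(Q_{W,U})\). Data processing gives \(I(\pi)\le I(U;Y\mid W)\). By
\eqref{eq:estat}, \(\exp g_{B,\lambda}(W,\cdot,Z)\) has \(Q_{W,U}\)-integral
at most one. The variational formula for relative entropy then gives
\(D(\pi)\le\E\KL(G_{W,U}\|Q_{W,U})\).

(b) If \(J(P)\le h\), the last construction with \(Q=G\) gives laws \(\pi_n\)
with \(D(\pi_n)=0\) and \(I(\pi_n)\le h+1/n\). Any limit point has \(D=0\)
and \(I\le h\), so \(\Gamma_h(P)=0\). Conversely, if \(\Gamma_h(P)=0\), apply
the second claim of Lemma~\ref{lem:onestep} to a minimizer in (a), and take
\(U=Z\).

(c) For \(\theta=(B,\lambda,\kappa,\beta)\), with \(\kappa\) bounded and
continuous and \(\beta>0\), let
\[
\Phi(\pi,\theta)=\int\Bigl\{g_{B,\lambda}+\kappa+\beta
-\beta\int e^{\kappa(w,y',z)/\beta}F_w(\dd y')\Bigr\}\,\dd\pi-\beta h .
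\]
By \eqref{eq:dv}, \(\sup_\theta\Phi(\pi,\theta)\) equals \(D(\pi)\) if
\(I(\pi)\le h\), and is infinite otherwise. We use the following case of the
minimax theorem of \citet{fan}. Suppose that the functions
\(\Phi(\cdot,\theta)\) are continuous and affine on a compact convex set, and
that each convex combination of two of them is dominated by a third. Then
\(\min_\pi\sup_\theta\Phi=\sup_\theta\min_\pi\Phi\). Domination holds here
because \(g_{B,\lambda}\) is nondecreasing in \(B\) and concave in
\(\lambda\), while \(\beta e^{\kappa/\beta}\) is jointly convex in
\((\kappa,\beta)\).

Hence some \(\theta\) has \(\min_\pi\Phi(\pi,\theta)>\gamma\). Put
\(\chi=\kappa/\beta-\log\int e^{\kappa(w,y',z)/\beta}F_w(\dd y')\). The
inequality \(\log x\le x-1\) and \eqref{eq:cara} give
\(\E\min_z(g_{B,\lambda}+\beta\chi)>\gamma+\beta h\). The strict inequality
persists for \(\lambda_j\) close enough to \(\lambda\).
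\end{proof}

\subsection{The information threshold}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix \(\gamma<\Gamma_h(P)\), and take \(g=g_{B,\lambda_j}\), \(\beta\) and
\(\chi\) from Lemma~\ref{lem:dual}(c). Put
\(\varphi(w,y)=\min_z(g+\beta\chi)(w,y,z)\). Fix \(\delta>0\) and sets
\(\mathcal N_T\) as in Definition~\ref{def:entropy}.

For a predictable path \(c\), the product
\(\prod_{t\le T}e^{\chi(W_t,Y_t,c_t)}\) has mean one under \(P\). Markov's
inequality and a union bound give, for large \(T\),
\[
P\Bigl(\max_{c\in\mathcal N_T}\sum_{t\le T}\chi(W_t,Y_t,c_t)>(h+2\delta)T\Bigr)
\le e^{-\delta T}.
\]
Since \(g\ge\varphi-\beta\chi\), the Borel--Cantelli lemma and the ergodic
theorem yield
\[
\liminf_T\frac1T\min_{c\in\mathcal N_T}\sum_{t\le T}g(W_t,Y_t,c_t)
\ge\E\varphi(W,Y)-\beta(h+2\delta)>\gamma-2\beta\delta
\]
almost surely. To pass from the cover to the model, let
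\[
\omega_\delta(w,y)=\sup\bigl\{|g(w,y,z)-g(w,y,z')|:
|e^z-e^{z'}|\le\sqrt\delta\bigr\}.
\]
For all \(z\) and \(z'\),
\[
|g(w,y,z)-g(w,y,z')|\le\omega_\delta(w,y)
+2\|g\|_\infty\,|e^z-e^{z'}|/\sqrt\delta .
\]
Therefore, almost surely,
\[
\liminf_T\frac1T\inf_\eta\sum_{t\le T}g(W_t,Y_t,z_t(\eta))
\ge\gamma-2\beta\delta-\E\omega_\delta(W,Y)-2\|g\|_\infty\sqrt\delta .
\]
The right side tends to \(\gamma\) as \(\delta\downarrow0\), by bounded
convergence. The left side is the lower growth rate of one term of
\eqref{eq:M}. Let \(\delta\downarrow0\) and \(\gamma\uparrow\Gamma_h(P)\)
along sequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
The equivalence in (iii) is Lemma~\ref{lem:dual}(b). Choose \(U\) and \(Q\)
admissible in \eqref{eq:Gamma} with
\[
d:=\E\KL(G_{W,U}\|Q_{W,U})\le\Gamma_h(P)+\eps .
\]
If \(J(P)\le h\), choose them with \(Q=G\) almost surely, as
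Lemma~\ref{lem:dual}(b) allows. Put \(\delta=\min\{\eps,1\}/3\). We build a
model whose parameter supplies the signals.

\emph{Step 1: a stationary sequence of signals.}
There is a Borel map \(u\) such that \((W,u(W,V))\) has the law of \((W,U)\)
when \(V\) is uniform on \([0,1]\) and independent of \(W\). Write
\(G_{w,v}\) and \(Q_{w,v}\) for the kernels at \((w,u(w,v))\). Since the
mutual information is finite, \(G_{w,v}(\dd y)=\ell(w,v,y)F_w(\dd y)\) for
almost all \((w,v)\), with \(\ell\) Borel. On the exceptional set, redefine
\(G_{w,v}=F_w\) and \(\ell=1\). Averaging \(G_{w,v}\) over \(v\) gives
\(F_w\), so
\begin{equation}
\label{eq:meanone}
\int_0^1\ell(W,v,Y)\,\dd v=1\qquad P\text{-almost surely}.
\end{equation}
Let \(\zeta(w,v,\cdot)\) be a jointly Borel density, with respect to
\(G_{w,v}\), of the absolutely continuous part of \(Q_{w,v}\).

Define \(P^*\) by drawing the data from \(P\) and then drawing conditionally
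independent variables \(V_t\) with densities \(\ell(W_t,\cdot,Y_t)\). The
resulting process is a stationary function of the data and an independent iid
sequence, so it is stationary and ergodic. Thus, \(P^*\)-almost surely,
\begin{equation}
\label{eq:lln}
\frac1T\sum_{t\le T}\log\ell(W_t,V_t,Y_t)\to I(U;Y\mid W)\le h,
\qquad
\frac1T\sum_{t\le T}\log\zeta(W_t,V_t,Y_t)\to-d .
\end{equation}
For each \(n\ge1\), choose \(C_n\ge0\) such that
\(\sup_t\{\sum_{s\le t}\log\ell(W_s,V_s,Y_s)-(h+1/n)t\}\) exceeds \(C_n\)
with probability at most \(\delta2^{-n}\). Let
\(a_t=\inf_n\{C_n+(h+1/n)t\}\). This sequence is nondecreasing,
\(a_t/t\to h\), and
\begin{equation}
\label{eq:barrier}
P^*\Bigl(\prod_{s\le t}\ell(W_s,V_s,Y_s)\le e^{a_t}\text{ for all }t\ge1\Bigr)
\ge1-\delta .
\end{equation}

\emph{Step 2: the model.}
Let \(m_t=\lceil\log_2(2t^2e^{a_t}/\delta^2)\rceil\). Attach an independent
uniform label to each pair \((t,b)\) with \(t\ge1\) and
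\(b\in\{0,1\}^{m_t}\). For \(\eta\in\{0,1\}^{\N}\), let \(v_t(\eta)\) be the
label at time \(t\) of the first \(m_t\) digits of \(\eta\), and set
\[
z_t(\eta)=\VaR_p\bigl(Q_{W_t,v_t(\eta)}\bigr).
\]
For fixed labels this is a VaR model \(\Q\). It has at most
\(2^{m_T}=e^{hT+o(T)}\) distinct predictable paths up to day \(T\), so its
entropy rate is at most \(h\).

Define laws \(\mathbb G_\eta\) and \(\mathbb Q_\eta\) by giving \(Y_t\) the
conditional laws \(G_{W_t,v_t(\eta)}\) and \(Q_{W_t,v_t(\eta)}\),
respectively, for \(t\ge1\). In both, keep the law of \(W_1\) and a fixed
version of the conditional law of \(X_{t+1}\) given \((W_t,L_t)\) as under
\(P\). Then \(\mathbb Q_\eta\in H_0(\Q)\). Let
\(\mathbb G=\int\mathbb G_\eta\,\dd\eta\), where \(\dd\eta\) is the law of
independent fair digits.

\emph{Step 3: \(\mathbb G\) is close to \(P\).}
Write \(\ell_t(\eta)=\ell(W_t,v_t(\eta),Y_t)\). On \(\F_T\), the density of
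\(\mathbb G\) with respect to \(P\) is
\(R_T=\int\prod_{t\le T}\ell_t(\eta)\,\dd\eta\). Let
\[
K_T(\eta)=\prod_{t\le T}\ell_t(\eta)\cdot
\1\Bigl\{\prod_{s\le t}\ell_s(\eta)\le e^{a_t}\text{ for all }t\le T\Bigr\},
\qquad R'_T=\int K_T(\eta)\,\dd\eta .
\]
In this step the data have law \(P\) and are independent of the labels. Let
\(\bar R_T\) be the conditional mean of \(R'_T\) given the data. By
\eqref{eq:meanone} and \eqref{eq:barrier}, we have \(\bar R_T\le1\) and
\[
\E(R_T-R'_T)=\E(1-\bar R_T)\le\delta .
\]

Now fix the data and two indices \(\eta,\eta'\). If their first \(m_1\)
digits do not all agree, then \(K_T(\eta)\) and \(K_T(\eta')\) are
independent. Otherwise let \(t\le T\) be the last day on which their first
\(m_t\) digits agree. They share all labels up to day \(t\) and none on days
\(t+1,\ldots,T\), so
\[
K_T(\eta)K_T(\eta')\le e^{a_t}\prod_{s\le t}\ell_s(\eta)
\prod_{t<s\le T}\ell_s(\eta)\ell_s(\eta').
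\]
By \eqref{eq:meanone}, the right side has conditional mean \(e^{a_t}\). The
pairs with a given \(t\) have measure at most \(2^{-m_t}\). Hence the
conditional variance of \(R'_T\) is at most
\(\sum_t2^{-m_t}e^{a_t}\le\delta^2\).

Combining these bounds gives \(\E|R_T-1|\le3\delta\) for all \(T\). The total
variation distance on \(\F_T\) increases to that on \(\F_\infty\). So
\(\sup_A|\mathbb G(A)-P(A)|\) has mean at most \(3\delta/2\) over the labels,
and it is at most \(\eps\) for a set of labels of probability at least
\(1/2\).

\emph{Step 4: change of measure.}
Draw the labels, then \(\eta\), then data from \(\mathbb G_\eta\). The joint
law of the data and \((v_t(\eta))_{t\ge1}\) is \(P^*\). By Fubini's theorem,
we can fix labels such that \(\sup_A|\mathbb G(A)-P(A)|\le\eps\) and, for
almost every \(\eta\), the second limit in \eqref{eq:lln} holds
\(\mathbb G_\eta\)-almost surely with \(V_t=v_t(\eta)\).

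Write \(\zeta_t=\zeta(W_t,v_t(\eta),Y_t)\). For every nonnegative
\(\F_T\)-measurable variable \(N\),
\begin{equation}
\label{eq:change}
\E_{\mathbb G_\eta}\Bigl[N\prod_{t\le T}\zeta_t\Bigr]\le\E_{\mathbb Q_\eta}N .
\end{equation}
Take \(N=M'_T\), so that the right side is at most one. By Markov's
inequality and the Borel--Cantelli lemma,
\(M'_T\prod_{t\le T}\zeta_t\le T^2\) eventually,
\(\mathbb G_\eta\)-almost surely. Hence \(\limsup_T T^{-1}\log M'_T\le d\)
with \(\mathbb G\)-probability one, and so with \(P\)-probability at least
\(1-\eps\). This proves (ii).

If \(J(P)\le h\), then \(\zeta=1\) almost surely under \(P^*\). We may then
also require of the labels that all \(\zeta_t\) equal one
\(\mathbb G_\eta\)-almost surely, for almost every \(\eta\). For these
\(\eta\), \eqref{eq:change} gives \(\mathbb G_\eta=\mathbb Q_\eta\). Thus
\(\mathbb G\) is a mixture of null laws, and a rejection event \(A\) of level
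\(\alpha\) has \(P(A)\le\mathbb G(A)+\eps\le\alpha+\eps\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) If \(\Gamma_0(P)=0\), Lemma~\ref{lem:dual}(b) gives a signal with
\(G_{W,U}=F_W\) and \(\ES_p(G_{W,U})\le0\) almost surely. This contradicts
the assumption. So \(\Gamma_0(P)>0\), and Theorem~\ref{thm:main}(i) applies.

(ii) Theorem~\ref{thm:main}(i) applies to these models by
Example~\ref{ex:filter}. For the converse, embed the index set of Step~2 in
\([0,1]\) by \(x(\eta)=\sum_n\eta_n2^{-n}/n\). If two indices first differ at
digit \(n\), their images are at least \(2^{-n}/\{n(n+1)\}\) apart. Hence
\(e^{z_t}\) is Lipschitz in \(x\) with constant \(C_t=2^{m_t}m_t(m_t+1)\),
and \(t^{-1}\log C_t\to h\). Extend \(e^{z_t}\) to \([0,1]\), linearly across
the gaps of the image and constantly beyond its largest point. This keeps the
Lipschitz constant and only enlarges the null.
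\end{proof}

\subsection{Sharpness for a given model}
\label{app:variational}

\begin{proof}[Proof of Theorem~\ref{thm:variational}]
The model has entropy rate at most \(h_{\rm top}(\Q)\). By
Theorem~\ref{thm:main}, every undetectable law has
\(J(P)\le h_{\rm top}(\Q)\). We construct one with equality.

A closed shift-invariant set over a finite alphabet carries an ergodic
measure whose entropy equals the topological entropy
\citep[Chapter~8]{walters}. So there is a stationary ergodic sequence
\((Z_t)_{t\in\mathbb Z}\) with \((Z_t)_{t\ge1}\in\Q\) and
\(H(Z_1\mid Z_0,Z_{-1},\ldots)=h_{\rm top}(\Q)\). Keep \(X_t\) constant.
Using independent coins, set
\[
Y_t=\begin{cases}
Z_t&\text{with probability }2p/(1+p),\\
p|Z_t|&\text{with probability }q/(1+p).
\end{cases}
\]
The resulting law \(P\) is stationary and ergodic. Given \(Z_t=z\), the
variable \(Y_t\) has VaR \(z\) and ES zero. Conditioning on
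\((Z_t)_{t\ge1}\) thus writes \(P\) as a mixture of null laws, so \(P\) is
undetectable. Also \(Z_t\) is a function of \(Y_t\), and
\(H(Z_1\mid W)=h_{\rm top}(\Q)\).

It remains to show that any signal justifying the reports must reveal
\(Z_1\). Define
\[
\phi(y)=2\sqrt{py}\quad(y\ge0),\qquad \phi(y)=-q\sqrt{-y}\quad(y<0).
\]
For each \(b>0\) we claim that
\begin{equation}
\label{eq:cert}
\phi(y)\le\frac{(y+b)_+-qb}{\sqrt b}=\frac{q\,S_{-b}(y)}{\sqrt b},
\qquad\text{with equality exactly when }y\in\{-b,\,pb\}.
\end{equation}
For \(y\ge0\) this is \(2\sqrt{pby}\le y+pb\). For \(y\le-b\) it is
\(\sqrt b\le\sqrt{-y}\). For \(y=-bu^2\) with \(0<u<1\), the right side minus
the left side equals \(\sqrt b\,(1-u)(u+p)>0\).

The equality case gives \(\E\phi(Y)=0\). Let \(U\) be any signal with
\(\ES_p(G_{W,U})\le0\) almost surely. Since \(Y\) takes finitely many values,
all nonzero, \(\VaR_p(G_{W,U})=-b\) for some \(b=b(W,U)>0\). By
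\eqref{eq:cert} and \eqref{eq:ru},
\[
\E[\phi(Y)\mid W,U]\le\frac q{\sqrt b}\,\ES_p(G_{W,U})\le0 .
\]
As \(\E\phi(Y)=0\), equality holds throughout, and so \(Y\in\{-b,pb\}\)
almost surely. This means that \(Z_1=-b(W,U)\). Since \(Z_1\) is also a
function of \(Y\),
\[
I(U;Y\mid W)\ge H(Z_1\mid W)=h_{\rm top}(\Q).\qedhere
\]
\end{proof}

\subsection{The size of the threshold}
\label{app:size}

The next lemma splits a distribution into two parts, each with a smaller ES.

\begin{lemma}
\label{lem:split}
Let \(F\) have a finite mean and a bounded density \(f\). There are
\(C,\delta_0>0\) with the following property. For \(0<\delta\le\delta_0\) and
\(s\in[1/4,3/4]\), there is a function \(\tau_s:\R\to[0,1]\), jointly Borel
in \(s\) and its argument, such that
\[
\int\tau_s\,\dd F=s,\qquad |\tau_s-\tfrac12|\le|s-\tfrac12|+C\delta,
\]
and the laws \(G_s^+=\tau_sF/s\) and \(G_s^-=(1-\tau_s)F/(1-s)\) satisfy
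\[
\VaR_p(G_s^\pm)=z_\pm:=\VaR_{p\pm\delta}(F),\qquad
\ES_p(G_s^\pm)\le\ES_p(F)-\frac{\delta^2}{2q\|f\|_\infty}.
\]
\end{lemma}

\begin{proof}
Take \(\delta\le\min\{p,q\}/2\). Let \(m\) and \(m_0\) be the conditional
means of \(F\) on \((z_+,\infty)\) and on \((z_-,z_+]\). Both are bounded
uniformly in \(\delta\). Let
\[
u(x)=\1\{F(x)>1-q/4\}-\1\{1-q/2<F(x)\le1-q/4\}.
\]
This function vanishes on \((-\infty,z_+]\) and has mean zero, and
\(c_u=\int xu(x)\,F(\dd x)>0\). Define
\[
\tau_s(x)=\begin{cases}
1-(1-s)\,p/(p-\delta),&x\le z_-,\\
1/2,&z_-<x\le z_+,\\
s\bigl\{q/(q-\delta)-\delta(m-m_0)u(x)/c_u\bigr\},&x>z_+.
\end{cases}
\]
Outside \((z_-,z_+]\) we have \(|\tau_s-s|\le C\delta\). This gives the
stated bound, and \(\tau_s\in[0,1]\) once \(C\delta\le1/4\). The three
regions have masses \(p-\delta\), \(2\delta\) and \(q-\delta\). Hence
\(\int\tau_s\,\dd F=s\), \(G_s^+(z_+,\infty)=q\) and
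\(G_s^-(-\infty,z_-]=p\). Each of \(G_s^\pm\) is equivalent to \(F\) just
below \(z_\pm\), so its VaR is \(z_\pm\). Direct integration gives
\[
q\ES_p(G_s^+)=qm-\delta(m-m_0)=(q-\delta)m+\delta m_0,
\]
\[
(1-s)\,q\ES_p(G_s^-)=\delta m_0+(q-\delta)m-s\,q\ES_p(G_s^+).
\]
So the two ES values coincide. Let \(m_-\) and \(m_+\) be the means of the
quantile function of \(F\) over \((p-\delta,p)\) and \((p,p+\delta)\). Then
\(q\ES_p(F)=(q-\delta)m+\delta m_+\), and
\(m_+-m_0=(m_+-m_-)/2\ge\delta/(2\|f\|_\infty)\). The ES bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let \(F\) have a log-concave density \(f\), and put \(v=\VaR_p(F)\) and
\(\theta=f(v)/p\). We first show that
\begin{equation}
\label{eq:central}
\psi(z):=\int e^{\theta(S_v-S_z)}\,\dd F\le1\qquad\text{for all }z\in\R .
\end{equation}
This is the central condition of \citet{vegmrw} for the loss \(S_z\). Both
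\(F\) and \(1-F\) are log-concave, so the tangents to their logarithms at
\(v\) give
\[
1-F(z)\le qe^{-\theta p(z-v)/q},\qquad F(z)\le pe^{-\theta(v-z)}.
\]
For \(z>v\), we have \(S_v-S_z=p(z-v)/q\) on \((z,\infty)\), and
differentiation yields
\[
\psi'(z)=-\theta\psi(z)+\frac\theta q\,e^{\theta p(z-v)/q}\{1-F(z)\}
\le-\theta\{\psi(z)-1\}.
\]
For \(z<v\), we have \(S_v-S_z=v-z\) on \((-\infty,z]\), and
\[
\psi'(z)=\frac{\theta p}q\psi(z)-\frac\theta q\,e^{\theta(v-z)}F(z)
\ge\frac{\theta p}q\{\psi(z)-1\}.
\]
Since \(\psi(v)=1\), these differential inequalities give
\eqref{eq:central}.

Now let \(\ES_p(G)\le0\) and \(z=\VaR_p(G)\), so that
\(\int S_z\,\dd G\le0\). The variational formula for relative entropy and
\eqref{eq:central} give \(\KL(G\|F)\ge\theta\int S_v\,\dd G\). Apply this to
\(F=F_W\) and \(G=G_{W,U}\), and average over \(U\):
\[
\E[\KL(G_{W,U}\|F_W)\mid W]\ge\theta\int S_v\,\dd F_W=\theta\ES_p(F_W).
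\]
The left side is also nonnegative, which proves the first bound. Under
\eqref{eq:locscale} the scale cancels, and the bound becomes
\(f(z_0)\eps/p\).

For the upper bound, take \(\delta=(2q\|f\|_\infty\eps)^{1/2}\) in
Lemma~\ref{lem:split}. Given \((W,Y)\), let \(U\) equal \(+\) with
probability \(\tau_{1/2}(\xi_1)\), and \(-\) otherwise. Given \((W,U)\), the
innovation has law \(G_{1/2}^\pm\), so \(\ES_p(Y\mid W,U)\le0\). Bounding
relative entropy by the chi-squared divergence gives
\(I(U;Y\mid W)\le4\int(\tau_{1/2}-\frac12)^2\,\dd F\le4C^2\delta^2\).
\end{proof}

\subsection{Piecewise constant VaR}
\label{app:blocks}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Put \(\rho=\ES_p(F)-\eps>0\).

(i) Let \(x_1,\ldots,x_k\) be the ratios \(L_t/r_t\) in one block. For
\(a>0\) define
\[
N_a=S_a(x_1)-1
-\frac{(x_1-a)_+}{q^k}\1\{x_1\le\min(1,x_2,\ldots,x_k)\}
-\frac{(a-x_1)_+}{qp^{k-1}}\1\{x_1\ge\max(0,x_2,\ldots,x_k)\}.
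\]
This statistic is bounded below by a constant. We show that its conditional
mean is nonpositive under the null. Let \(b\in[0,1]\) be the true level in
the block, and condition throughout on the information available before its
first loss. By Fubini's theorem,
\[
q\,\E[S_a(x_1)-S_b(x_1)]=\int_a^b\{\Pr(x_1>u)-q\}\,\dd u .
\]
Since \(\Pr(x_1>b)\le q\le\Pr(x_1\ge b)\), the right side is at most
\[
\E[(x_1-a)_+\1\{x_1\le b\}]+\E[(a-x_1)_+\1\{x_1\ge b\}].
\]
Each later \(x_i\) is at least \(b\) with conditional probability at least
\(q\). If this happens for all \(i\ge2\) and \(x_1\le b\), then
\(x_1\le\min(1,x_2,\ldots,x_k)\). Therefore
\[
q^{k-1}\E[(x_1-a)_+\1\{x_1\le b\}]
\le\E[(x_1-a)_+\1\{x_1\le\min(1,x_2,\ldots,x_k)\}].
\]
Likewise, each later \(x_i\) is at most \(b\) with conditional probability at
least \(p\), so
\[
p^{k-1}\E[(a-x_1)_+\1\{x_1\ge b\}]
\le\E[(a-x_1)_+\1\{x_1\ge\max(0,x_2,\ldots,x_k)\}].
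\]
Together these give \(\E N_a\le\E S_b(x_1)-1\le0\).

For each rational \(a>0\), take all rational \(\lambda>0\) so small that
\(\lambda N_a\ge-1/2\). The product of \(1+\lambda N_a\) over successive
blocks is a nonnegative supermartingale under the null. Mix these products
with positive weights summing to one, and reject when the mixture reaches
\(1/\alpha\) at the end of a block. By Ville's inequality this test has level
\(\alpha\).

Under the alternative, the \(x_i=\xi_i/\rho\) are iid. For \(a=z_0/\rho\),
symmetry in the \(k\) observations gives
\[
\rho\,\E N_a\ge\eps-\frac{\E(\min_i\xi_i-z_0)_+}{kq^k}
-\frac{\E(z_0-\max_i\xi_i)_+}{kqp^{k-1}}=\eps-b_k .
\]
If \(\eps>b_k\), continuity gives a rational \(a\) with \(\E N_a>0\). Then
\(\E\log(1+\lambda N_a)>0\) for small rational \(\lambda\). By the strong law
the mixture tends to infinity, so the test has power one.

To evaluate \(b_k\), substitute \(x=z_0+y/k\). The two integrands converge to
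\(e^{-f(z_0)y/q}\) and \(e^{f(z_0)y/p}\). They are dominated by \(e^{-c|y|}\)
for some \(c>0\) while \(x\) stays in a fixed small neighborhood of \(z_0\).
Outside that neighborhood the contribution is exponentially small in \(k\),
because \(F\) has a finite mean. Hence
\(k^2b_k\to q/f(z_0)+p^2/\{qf(z_0)\}\). If \(f\) is log-concave, the two
exponentials bound the integrands for every \(k\), by the tangent
inequalities in the proof of Proposition~\ref{prop:size}.

(ii) Apply Lemma~\ref{lem:split} with \(\delta=c_1/k\). Choose
\(c_1\le\min\{\delta_0,1/(4C)\}\) small enough that
\(\VaR_{p-c_1}(F)\ge0\), and let \(c=c_1^2/(2q\|f\|_\infty)\). If
\(\eps\le c/k^2\), then
\[
0\le z_\pm\le\ES_p(G_s^\pm)\le\rho\qquad\text{for all }s\in[1/4,3/4].
\]
Within a block, write \(\xi_i=\rho x_i\), and set \(s_0=1/2\) and
\(s_i=\tau_{s_{i-1}}(\xi_i)\). For every sequence of observations,
\(|s_i-1/2|\le iC\delta\le1/4\), so this recursion is well defined.

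Assign a sign to each block. On day \(i\) of a block with sign \(\pm\), give
\(\xi_i\) the conditional law \(G^\pm_{s_{i-1}}\). Keep the law of \(W_1\)
and the conditional laws of the side information unchanged. The resulting law
lies in \(H_0(\mathcal B_k)\), with level \(z_\pm/\rho\) in that block. Its
likelihood ratio against the alternative over the block telescopes:
\[
\prod_{i=1}^k\frac{s_i}{s_{i-1}}=2s_k\quad\text{for the sign }+,
\qquad
\prod_{i=1}^k\frac{1-s_i}{1-s_{i-1}}=2(1-s_k)\quad\text{for the sign }-.
\]
These two ratios average to one. Mixing over independent fair signs therefore
reproduces the alternative exactly on any finite number of blocks, and hence
on the whole sample. The alternative is a mixture of null laws, so it is
undetectable.
\end{proof}

\end{document}
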